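# Tight Subtraction-Free Lower Bounds for Uniform Matrix Product States

Claude

*Autonomous unpublished manuscript*

## Abstract

A uniform matrix product state (u-MPS) models sequences with a single core tensor of bond dimension $D$, repeated at every position. We ask how far the known algorithms for this model can be improved, and prove unconditional lower bounds for exact, subtraction-free algorithms. This class includes every contraction order, slicing, caching and repeated squaring, but excludes fast matrix multiplication.

We first show that normalizing over length-$n$ strings on $d$ letters costs $ndD^3$ up to polylogarithmic factors, for $2\le d\le D$ and $24\lceil\log D\rceil\le n\le D^2$. In this range, repeating one core saves almost nothing. We then determine the price of parallelism. For a fixed alphabet and lengths that are superpolylogarithmic but subpolynomial in $D$, the optimal exponent of $D$ is 3 at sequential depth, 5 at depths between $\sqrt n$ and $n$, and 6 below $\sqrt n$. Finally, for each fixed bracketed context-free grammar, with polynomial dependence on $n$ allowed, the optimal exponent is at most 2 or is exactly 3, 5 or 6, according to a simple test on the rules.

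## 1 Introduction

Tensor networks are attractive probabilistic models because sums over exponentially many outcomes can be computed exactly by contraction. Miller, Rabusseau and Terilla (2021) developed this idea for sequences, using the uniform matrix product state (u-MPS). They evaluate a length-$n$ string in logarithmic depth with $O(nD^3)$ operations. They normalize with $O(ndD^3)$ operations sequentially, or $O(nD^6)$ in parallel. They handle typical regular expressions (regex) of length $L$ at cost $O(LdD^3)$, and announce an extension to context-free languages at cost $O(D^6)$. They name the cubic dependence on $D$ as an obstacle to scaling the model.

There is reason to hope for better. A length-$n$ network contains $2n$ copies of one small tensor, so an intermediate result can be reused at many positions. This reuse also defeats the usual lower bound arguments, which need independent tensors at different sites. Giving each site its own block of the bond space restores independence, but divides the bond dimension by $n$.

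In this work we show that contraction cannot turn this reuse into more than polylogarithmic savings at lengths up to $D^2$. The main observation is that a long uniform chain with open ends contains a short *periodic* chain with independent tensors. The length of the string carries the two bond indices from one end back to the other.

**Summary of Contributions.** Table 1 lists bounds which match, up to polylogarithmic factors, for subtraction-free circuits. We also find an intermediate exponent of 5 in two places. It is optimal for normalization at depths between $\sqrt n$ and $n$, in the regime of Section 4.2. It is also one of the cases in a classification of all bracketed grammars, where the exponent 4 never occurs. All of our bounds concern exact amplitudes and normalization functions. They do not rule out faster approximations, or samplers which avoid computing these quantities.

*Table 1: Optimal subtraction-free costs, up to polylogarithmic factors. Each of $D$, $n$ and $L$ must exceed a polylogarithmic threshold given in the theorem.*

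| Quantity | Cost | Conditions | Theorem |
|---|---|---|---|
| Normalization | $ndD^3$ | $d\le D$, $n\le D^2$ | 1 |
| One amplitude, depth $O(\log n)$ | $nD^3$ | worst-case string | 2 |
| Normalization, depth $O(\log n)$ | $D^6$ | fixed alphabet | 3 |
| Regex without stars | $LdD^3$ | worst-case regex, $d\le D$ | 4 |
| Motzkin grammar | $n^2D^3$ | $n\le D$ | 5 |
| Unambiguous grammar | $D^6$ | worst-case fixed grammar, $n=\Theta(\log D)$ | 6 |

**Related Work.** Lower bounds for subtraction-free circuits go back to Schnorr (1976) and Jerrum and Snir (1982), who treat products of independent matrices. Treewidth governs the best contraction order (Markov and Shi, 2008) and the subtraction-free complexity of homomorphism polynomials with a fixed pattern (Komarath et al., 2022). The latter result has counterparts for sum-product queries (Fan et al., 2024) and bounded depth (Bhargav et al., 2025). Our Lemma 1 is the counting argument of this literature. Our contribution is to obtain tight dependence on the length when all cores are equal, together with the depth thresholds and the classification of grammars. Austrin et al. (2019) prove lower bounds for multilinear maps in a different model, which permits cancellation.

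Using the length of a walk to remember a vertex is an idea found in Potechin and Shallit (2020) and Kociumaka and Polak (2023), who obtain conditional bounds for a single automaton or graph. We use it to remember both bond indices at once. This leads to periodic MPS, whose $O(D^5)$ contraction is well known (Verstraete et al., 2004).

For grammars, the closest results are the clique reductions of Abboud et al. (2015) for parsing and of Balasubramanian et al. (2025) for intersecting a pushdown automaton with finite automata. The three-armed bracket pattern in Appendix D resembles their gadgets. Those bounds are conditional, and the general $k$-clique hypothesis has recently been reported false (see arXiv:2612.27091). Our bounds restrict the algorithm and use no hypothesis.

## 2 Background

Let $\Sigma$ be an alphabet of size $d\ge2$ containing the letters 0 and 1. Logarithms are in base 2. A u-MPS has a $D\times D$ matrix $\mathcal A(c)$ for each $c\in\Sigma$ and boundary vectors $\alpha,\omega$. Its amplitude on $s=s_1\cdots s_n$, and its normalization function on a finite set of strings $K$, are

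$$f(s)=\alpha^T\mathcal A(s_1)\cdots\mathcal A(s_n)\,\omega,\qquad \mathcal Z_K=\sum_{s\in K}f(s)^2 .$$

We write $\mathcal Z_n$ when $K=\Sigma^n$, and $\mathcal Z_R$ when $K$ is the language of a regex $R$. We write $\mathcal Z_{G,n}$ when $K$ consists of the length-$n$ strings of a grammar $G$. The transfer operator $\mathcal E(Q)=\sum_c\mathcal A(c)Q\mathcal A(c)^T$ gives $\mathcal Z_n=\alpha^T\mathcal E^{n}(\omega\omega^T)\alpha$. We call the step-by-step evaluation of this formula the *sweep*.

In constructions we describe a u-MPS as an automaton with $D$ states, in which $\mathcal A(c)_{ab}$ is the weight of moving from $a$ to $b$ on the letter $c$. Transitions have weight 1 unless another weight is given, and unmentioned transitions have weight 0.

The quantities above are polynomials in the entries of $\mathcal A,\alpha,\omega$. A *subtraction-free circuit* computes such a polynomial from its variables and nonnegative constants, using binary sum and product gates. Its *size* is the number of gates. Its *depth* is the largest number of product gates on a path, so a batch of pairwise tensor contractions has depth one.

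Any fixed program of contractions, tensor additions and indexing operations is such a circuit. The model parameters may be negative, since the restriction applies only to the program. The circuit may depend arbitrarily on $n$, $d$, $D$ and the string, regex or grammar.

## 3 Fixed-Length Normalization

We first show how an open uniform chain computes a periodic one. For $u\in\Sigma^T$, let $X(u)=X^1(u_1)\cdots X^T(u_T)$ be a product of site-dependent matrices. Suppose that $X(u)$ is $p\times p$ and that all dimensions are at most $B$.

Build an automaton with a waiting layer and layers $0,\dots,T$. The waiting layer and layers $0$ and $T$ are indexed by $\mathbb Z_p$.

- The automaton starts in waiting state 0. While it waits, the letter 0 increments the state, and the letter 1 moves it to the same state of layer 0.
- The letter $c$ leads from layer $t-1$ to layer $t$ with weights $X^t(c)$.
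- In layer $T$, the letter 0 increments the state. The final state is $n-T-1\bmod p$ in this layer.

This uses at most $(T+2)B$ states. A length-$n$ string can have nonzero amplitude only if it equals $0^i1u0^j$, with $|u|=T$ and $i+j=n-T-1$. The automaton enters layer 0 in state $i\bmod p$. To finish correctly after $j$ more increments, it must also enter layer $T$ in state $i\bmod p$.

Call its amplitude $f$. Build $g$ in the same way from $q\times q$ products $Y(u)$. Then

$$\sum_{s\in\Sigma^n}f(s)g(s)=\sum_{i=0}^{n-T-1}\ \sum_{u\in\Sigma^T}X(u)_{i\bmod p,\ i\bmod p}\ Y(u)_{i\bmod q,\ i\bmod q}.\tag{1}$$

If $p,q$ are coprime and $n=T+pq$, the Chinese remainder theorem turns the right side into $\sum_u\operatorname{Tr}X(u)\operatorname{Tr}Y(u)$. This is the inner product of two arbitrary periodic MPS. Both $f+g$ and $f-g$ are u-MPS amplitudes, so two calls to any algorithm for $\mathcal Z_n$ compute that inner product. For subtraction-free algorithms we obtain

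**Theorem 1.** *Let $2\le d\le D$ and $n\ge24\lceil\log D\rceil$. Every subtraction-free circuit for $\mathcal Z_n$ has size*

$$\Omega\big(\min(n,D^2)\,dD^3/\log^6D\big).$$

We prove Theorem 1 in Appendix B. It shows that the sweep is nearly optimal up to $n=D^2$.

This length is a natural boundary. Since $\mathcal E$ acts on a space of dimension $D^2$, the sequence $\mathcal Z_n$ satisfies a linear recurrence determined by its first $2D^2$ terms. With subtraction, division and zero tests, every $\mathcal Z_n$ can therefore be found in $O(dD^5+D^4\log n)$ operations.

## 4 Parallelism

### 4.1 Evaluation

An amplitude costs $O(nD^2)$ sequentially. Multiplying neighboring matrices reduces the depth to $\lceil\log n\rceil+2$ and raises the cost to $O(nD^3)$. Over a binary alphabet there are only two distinct matrices, yet the extra factor of $D$ must be paid along almost the whole string.

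**Theorem 2.** *For an integer $\Delta\ge1$, let $T=6\Delta\lceil\log(nD^3)\rceil^2$, and suppose $n\ge2T$ and $D\ge4T$. There is a string $s\in\{0,1\}^n$ such that every subtraction-free circuit of depth at most $\Delta$ for $f(s)$ has size at least $nD^3/(128T^4)$.*

### 4.2 Normalization

The sweep computes $\mathcal Z_n$ with size $O(ndD^3)$ and depth $O(n)$. Repeatedly squaring the $D^2\times D^2$ matrix of $\mathcal E$ gives size $O(dD^4+D^6\log n)$ and depth $O(\log n)$.

A third method lies between these. Put $\ell=\lceil\sqrt n\,\rceil$, and obtain the matrix of $\mathcal E^\ell$ by running $\ell$ steps of the sweep on all $D^2$ matrix units at once. Apply this matrix $\lfloor n/\ell\rfloor$ times to $\omega\omega^T$, and finish with a short sweep. The size is $O(\sqrt n\,dD^5)$ and the depth is $O(\sqrt n)$.

Both changes of exponent are necessary.

**Theorem 3.** *For an integer $\Delta\ge1$, let $T_5=54\Delta\lceil\log D\rceil$ and $T_6=108\Delta^2\lceil\log D\rceil$, where $D\ge2$. If $e\in\{5,6\}$ and $n\ge T_e$, then every subtraction-free circuit of depth at most $\Delta$ for $\mathcal Z_n$ has size at least $\frac13\lfloor D/(2T_e)\rfloor^e$.*

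Theorems 2 and 3 are proved in Appendix C. They lose a factor polynomial in $\Delta$, and so determine the exponent of $D$ when the depth is subpolynomial.

In particular, fix $d$ and let $n=D^{o(1)}$ with $\log D=n^{o(1)}$. The least size of a subtraction-free circuit of depth at most $n^\delta$ for $\mathcal Z_n$ is then

$$D^{3+o(1)}\ \text{ for }\delta>1,\qquad D^{5+o(1)}\ \text{ for }\tfrac12<\delta<1,\qquad D^{6+o(1)}\ \text{ for }0<\delta<\tfrac12 .$$

## 5 Regular Expressions and Grammars

### 5.1 Regular Expressions

Following Miller et al. (2021), we count the wildcard $\Sigma$ as one character. For an unambiguous regex of length $L$ without stars, their recursion computes $\mathcal Z_R$ with $O(LdD^3)$ gates. Theorem 1 matches this for $R=\Sigma^L$ while $L\le D^2$. A different regex removes that limit on the length.

**Theorem 4.** *Let $2\le d\le D$ and $\kappa=\lceil\log(LD^4)\rceil$, and suppose $\min(L,D)\ge48\kappa^2$. There is an unambiguous regex $R$ without stars, of length at most $L$, such that every subtraction-free circuit for $\mathcal Z_R$ has size $\Omega(LdD^3/\kappa^{10})$.*

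### 5.2 Context-Free Grammars

The context-free language in the experiments of Miller et al. (2021) is the Motzkin language. It consists of the strings over $\{\mathtt{(},\mathtt0,\mathtt{)}\}$ with balanced parentheses. A sweep which keeps one matrix for each position and nesting height costs $O(n^2D^3)$. Both factors of $n$ are needed, because the height and the length can each carry one bond index.

**Theorem 5.** *Let $G$ generate the Motzkin language, and let $48\lceil\log D\rceil\le n\le D$. Every subtraction-free circuit for $\mathcal Z_{G,n}$ has size $\Omega(n^2D^3/\log^5D)$.*

Theorems 4 and 5 are proved in Appendix B. At short lengths the Motzkin language costs far less than $D^6$, which raises the question of which grammars need the sixth power.

We answer this for *bracketed grammars* (Ginsburg and Harrison, 1967), whose strings are explicit syntax trees. Each rule $r$ has the form $X\to[_r\,\beta\,]_r$. The two brackets belong to $r$ alone, and $\beta$ is a string of nonterminals and other terminals. We assume that every nonterminal occurs in some complete derivation.

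The *rule graph* has an edge from $X$ to $Y$ for each occurrence of $Y$ in a rule for $X$. Call a nonterminal *rich* if its strongly connected component has more edges than vertices. Table 2 defines an exponent $e(G)$.

*Table 2: The exponent $e(G)$ is given by the first condition which holds.*

| $e(G)$ | Condition | Example |
|---|---|---|
| 6 | A rich nonterminal derives a form with two occurrences of rich nonterminals | $S\to(SS)\mid\langle\rangle$ |
| 5 | Some nonterminal is rich | $S\to(S)\mid[S]\mid\langle\rangle$ |
| 3 | $X\Rightarrow^+\beta X\beta'$, and a nonterminal in $\beta\beta'$ derives two different strings | $S\to(YS)\mid\langle\rangle$, $Y\to[\,]\mid\{\}$ |
| 2 | None of the above | $S\to(S)\mid\langle\rangle$ |

**Theorem 6.** *Fix a bracketed grammar $G$ and let $e=e(G)$. Then $\mathcal Z_{G,n}$ has subtraction-free circuits of size $n^{O(1)}D^e$. If $e\ge3$, then for every large $D$ there is an $n=\Theta(\log D)$ at which every subtraction-free circuit has size $\Omega((D/\log D)^e)$. The constants depend on $G$.*

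We prove Theorem 6 in Appendix D. The lower bound with exponent 6 also holds for balanced strings with two kinds of parentheses. Adding a second kind of parenthesis to the Motzkin language thus raises the exponent from 3 to 6.

## 6 Conclusion

Within the ranges of Table 1, no rearrangement of contractions improves the listed costs by more than polylogarithmic factors. A larger improvement needs approximation, structured cores, or operations beyond addition and multiplication. The restriction on algorithms is essential, since fast matrix multiplication (Strassen, 1969) already lowers the exponent of the sweep.

We leave three questions open. For a binary alphabet and $n>D^2$, the subtraction-free cost of $\mathcal Z_n$ lies between roughly $D^5$ and $\min(nD^3,D^6\log n)$. The tradeoff between size and depth is undetermined when the depth is polynomial in $D$. Finally, we do not know whether grammars without explicit brackets can have an optimal exponent strictly between 3 and 5.

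## Appendix A: Circuits and Contraction Trees

A *network* consists of indices with finite ranges, and of factors which each see some of the indices. A factor has its own variable for every joint value of the indices it sees. An assignment $\xi$ of all indices selects one variable from each factor, and we write $m_\xi$ for their product. A *polynomial of the network* is any sum $\sum_\xi c_\xi m_\xi$ with every $c_\xi>0$.

A *contraction tree* is a rooted binary tree whose leaves are the factors. An internal node gives the factors three *colors*: below its left child, below its right child, and outside. An index is *cut* at the node if it is seen by factors of different colors. The *cost* of the node is the product of the range sizes of its cut indices.

**Lemma 1.** *Suppose every contraction tree of height at most $\Delta$ has a node of cost at least $N$. Then every subtraction-free circuit of depth at most $\Delta$ for a polynomial of the network has at least $N$ product gates. This includes the case $\Delta=\infty$.*

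*Proof.* A parse tree is obtained by unfolding the circuit from its output, keeping one input of each sum and both inputs of each product. We consider only parse trees whose constants are positive. There is no cancellation, so their monomials are exactly the $m_\xi$.

Fix a parse tree for each $\xi$. Deleting its constant subtrees and suppressing unary nodes leaves a contraction tree of height at most $\Delta$. Assign $\xi$ to the product gate at a node of cost at least $N$, and factor $m_\xi=m_1m_2m_3$ by color.

Suppose $\xi'$ is assigned to the same gate, with $m_{\xi'}=m_1'm_2'm_3'$. Exchanging subtrees shows that $m_1'm_2m_3$ and $m_1m_2'm_3$ are monomials of the polynomial. Each contains exactly one variable from every factor, so the two colorings coincide.

A cut index is seen in both $m_1$ and $m_2m_3$, or in both $m_2$ and $m_1m_3$. It has a single value in each mixed monomial, so $\xi$ and $\xi'$ agree on it. Each gate therefore receives at most a fraction $1/N$ of the assignments. ∎

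**Lemma 2.** *Let $f,g$ be the amplitudes of two automata with at most $D$ states in total, whose weights are variables or nonnegative constants. A subtraction-free circuit for $\mathcal Z_K$ yields one for $2\sum_{s\in K}f(s)g(s)$, with no greater depth and at most three times as many product gates.*

*Proof.* Substitute the direct sum of the automata, padded with zeros, and multiply the initial weights of the first by a new variable $\theta$. The circuit now computes $\sum_{s\in K}(\theta f(s)+g(s))^2$. At each gate, keep only the coefficients of $\theta^0$ and $\theta^1$. A product of $h$ and $h'$ is replaced by $h_0h_0'$ and $h_0h_1'+h_1h_0'$. The coefficient of $\theta^1$ at the output is the required polynomial. ∎

**Lemma 3.** *A contraction tree with $2T\ge4$ leaves has a node at which each color has between 1 and $T$ factors.*

*Proof.* Take a lowest node with at least $T$ leaves. Its children each have between 1 and $T-1$ leaves, so between 2 and $T$ leaves lie outside it. ∎

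We call this node *balanced*.

Our networks are variants of the *ladder*, which has factors $x^t(a_{t-1},u_t,a_t)$ and $y^t(b_{t-1},u_t,b_t)$ for $1\le t\le T$. The pair $x^t,y^t$ is a *site*, and $u_t$ is its *letter*. The $x^t$ form one *rail* and the $y^t$ form the other. A *stretch* is a run of consecutive factors on one rail. The *bonds* $a_t,b_t$ for $0<t<T$ have range size $B\ge2$, and the four end indices are constant.

A *ring* instead has a bond $a_0=a_T$ with range size $p$ and a bond $b_0=b_T$ with range size $q$, where $p,q\le B$.

## Appendix B: Proofs of Theorems 1, 4 and 5

We first bound the cost of a ring.

**Lemma 4.** *Consider a ring with $T\ge12\log B$ sites and letters of range size $d$. Every contraction tree has a node of cost at least $pqB^3\min(d,B)$.*

*Proof.* Take a balanced node. If at least $T/2$ letters are cut, its cost is at least $2^{T/2}\ge B^6$, which suffices.

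Otherwise more than $T/2$ sites have both factors of one color. These sites cannot all share a color, since no color has more than $T$ factors. Thus two colors appear on both rails, and the third appears on at least one.

A cyclic rail with $r\ge2$ colors has at least $r$ cut bonds. Hence at least five bonds are cut, contributing at least $pqB^3$. If a letter is cut, it contributes a further factor $d$. If none is cut, all three colors appear on both rails, and six cut bonds contribute at least $pqB^4$. ∎

*Proof of Theorem 1.* We may assume $D$ is large. Put $T=12\lceil\log D\rceil$ and $B=\lfloor D/(2T+4)\rfloor$. Let $M=\min(n-T,\,B(B-1))$. Choose the largest $p$ with $p(p+1)\le M$, and put $q=p+1$. Then $q\le B$ and $pq\ge M/3$.

Use the automata of Section 3, with independent variables as the entries of all $X^t(c)$ and $Y^t(c)$, and with inner dimensions $B$. They have at most $D$ states in total. Since $n-T\ge pq$, every pair of residues occurs in Equation 1. That expression is therefore a polynomial of the ring.

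Lemmas 1, 2 and 4 give a size of at least $\frac13pqB^3\min(d,B)$. The theorem follows from $n-T\ge n/2$ and $B=\Omega(D/\log D)$. ∎

*Proof of Theorem 4.* Put $T=4\kappa^2$, $B=\lfloor D/(6T)\rfloor$ and $k=\lfloor\log(L/(3T))\rfloor$. Then $B\ge2$ and $1\le k\le\kappa$. For $j\in\{0,1\}^k$, define the pattern

$$P_j=j_1\,\Sigma\,j_2\,\Sigma\cdots j_T\,\Sigma,$$

with subscripts of $j$ read modulo $k$. Let $R$ be the union of the $P_j$. The patterns are disjoint, so $R$ is unambiguous, and its length is at most $3T2^k\le L$.

Take an automaton which, at site $t$, stores the literal bit and then reads the wildcard letter $u_t$ with weight $x^t(a_{t-1},j_t,u_t,a_t)$. It needs at most $3TB$ states. Take a second one with variables $y^t$. Lemma 2 gives a polynomial of the ladder in which site $t$ also sees the binary index $j_t$.

Suppose a balanced node costs less than $N=2^kB^3\min(d,B)$. As $N\le2^\kappa$, fewer than $\kappa$ indices are cut. The rails thus split into at most $\kappa+1$ stretches of constant color. The two largest colors each have at least $T/2\ge\kappa(\kappa+1)$ factors, so each contains a stretch of length $\kappa$. Hence all $k$ bits are cut.

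More than $T/2$ letters are uncut. As in Lemma 4, two colors appear on both rails and the third on at least one. Either three bonds and a letter are cut, or four bonds are cut. The cost is then at least $N$, a contradiction. Lemmas 1 and 2 give a size of at least $N/3=\Omega(LdD^3/T^5)$. ∎

*Proof of Theorem 5.* Put $T=12\lceil\log D\rceil$, and encode bits by $\phi(0)=\mathtt{00}$ and $\phi(1)=\mathtt{()}$. For $p\le B$, consider the strings

$$\mathtt{(}^h\ \mathtt0^i\ \mathtt{()}\ \phi(u_1)\cdots\phi(u_T)\ \mathtt0^j\ \mathtt{)}^{h'},\qquad 0\le h,h'<p,\quad i\ge1,\quad j\ge0 .$$

Each string has a unique decomposition of this form. Let $X(u),Y(u)$ be $p\times p$ products of matrices of independent variables, with inner dimensions $B$.

Let $f$ equal $X(u)_{h,h'}$ on these strings. Let $g$ equal $Y(u)_{b,b'}$, where $b\equiv h+i$ and $b'\equiv n-2T-2-j-h'$ modulo $p$. Both vanish on other strings. Each is computed with $O(TB)$ states, using a counter with $p$ values before the encoded bits and another after them. We can therefore take $B=\Theta(D/\log D)$.

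Such a string is a Motzkin string of length $n$ exactly when $h=h'$ and $2h+i+j+2T+2=n$. In that case $b=b'$. Choose $p=\min(B,\lfloor(n-2T)/3\rfloor)$. Every $h<p$ and every $1\le i\le p$ is then possible, so every pair $(h,b)$ occurs.

The sum of $fg$ over Motzkin strings of length $n$ is thus a polynomial of the ring with $q=p$. Lemmas 1, 2 and 4 give a size of $\Omega(p^2B^3)$, and $p=\Omega(n/\log D)$. ∎

## Appendix C: Proofs of Theorems 2 and 3

In both proofs we designate some internal nodes of a contraction tree as *heavy*. The root is heavy, as is the parent of any heavy node. A *fork* is a node with two heavy children. We use two facts.

1. A tree of height at most $\Delta$ with $F$ forks has at most $\Delta(F+1)$ heavy nodes. Indeed, there are $F+1$ lowest heavy nodes, and every heavy node lies on a path from one of them to the root.
2. If there are forks, then one of them is an ancestor of all the others. We call the others *lower forks*. The outside color of a lower fork contains all leaves of some heavy node, namely the other child of the top fork.

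*Proof of Theorem 2.* Put $\kappa=\lceil\log(nD^3)\rceil$, $B=\lfloor D/(2T)\rfloor$ and $k=\lfloor\log(n/T)\rfloor$. Then $B\ge2$ and $1\le k\le\kappa$. For $j\in\{0,1\}^k$, let $w_j$ consist of the first $T$ letters of $jjj\cdots$. Let $s$ be the concatenation of all $w_j$, padded with zeros to length $n$.

Consider an automaton which counts letters modulo $T$. When the count is zero, it may instead begin a run of $T$ steps with weights $x^t(a_{t-1},c,a_t)$. This run ends in a final state which loops on both letters. The automaton has $T+(T-1)B+1\le D$ states, and its amplitude on $s$ is

$$\sum_j c_j\sum_a\prod_{t=1}^Tx^t(a_{t-1},j_t,a_t),\qquad c_j\ge1,$$

with subscripts of $j$ read modulo $k$. Padding only increases the coefficient of $j=0^k$. This is a polynomial of a network with one rail and $k$ shared bits.

Suppose a contraction tree of height at most $\Delta$ has all costs below $N=2^kB^3\le2^\kappa$. Every node then has fewer than $\kappa$ cut bonds. Call a node heavy if it has at least $\kappa^2$ leaves. Those leaves include a stretch of length $\kappa$, and so see all $k$ bits.

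At a lower fork all bits are cut, so at most two bonds are cut. The three colors are nonempty, and hence are three stretches. Suppose the middle stretch belongs to a child. At that child, the two end bonds of the stretch and at least one inner bond are cut. All bits are also cut there, since the child and its sibling are heavy. This costs at least $N$, a contradiction.

The middle stretch is therefore outside, and the fork is the lowest common ancestor of $x^1$ and $x^T$. There are consequently at most two forks and at most $3\Delta$ heavy nodes. Every leaf belongs to a non-heavy child of a heavy node, so $T<2\kappa^2\cdot3\Delta=T$. This contradiction and Lemma 1 give a size of at least

$$2^kB^3\ge\frac n{2T}\Big(\frac D{4T}\Big)^3 .\qquad∎$$

*Proof of Theorem 3.* Put $T=T_e$, $B=\lfloor D/(2T)\rfloor$ and $\kappa=6\lceil\log D\rceil$. We may assume $B\ge2$. Take two automata which read $T$ bits with the weights of the two rails, and then loop on 0 in a final state. Each has at most $TB$ states. Lemma 2 gives a polynomial of the binary ladder.

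Suppose a contraction tree of height at most $\Delta$ has all costs below $B^e$. Every node then cuts at most $e-1$ bonds and fewer than $\kappa$ letters. Say that a node *owns* a site if both factors of the site lie below it. Call a node heavy if it owns at least $\kappa$ sites.

Charge each site to the lowest heavy node which owns it. The site either has its letter cut at that node, or is owned by a non-heavy child. Each heavy node is thus charged fewer than $3\kappa$ times. With $F$ forks, we obtain

$$T<3\kappa\Delta(F+1).\tag{2}$$

At a lower fork, each color contains a whole site. All three colors therefore appear on both rails.

**Case $e=6$.** At most five bonds are cut at a lower fork, so one rail has exactly two cuts. Its end factors have different colors, and at least one of them lies below the fork. Every lower fork is thus an ancestor of $x^1$, $x^T$, $y^1$ or $y^T$. This gives $F\le4\Delta+1$, and Equation 2 gives $T<18\kappa\Delta^2=T_6$, a contradiction.

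**Case $e=5$.** At a lower fork each rail has exactly two cuts. The colors occur in the same order on both rails, since each contains a whole site.

Suppose the middle color belongs to a child $w$. The leaves of $w$ form one stretch on each rail, and the four end bonds of these stretches are cut at $w$. No other bond can be cut there, so the two stretches are the leaf sets of the two children of $w$. Then the letters of all sites owned by $w$ are cut. There are at least $\kappa$ of them, which is impossible.

The middle color is therefore outside, and the fork is the lowest common ancestor of $x^1$ and $x^T$. Thus $F\le2$, and Equation 2 gives $T<9\kappa\Delta=T_5$, a contradiction.

In both cases some node costs at least $B^e$, and Lemmas 1 and 2 finish the proof. ∎

## Appendix D: Proof of Theorem 6

We first treat binary ladders in which some letters are identified. Let $u,v,w$ each be a sequence of $m$ independent letters, and let $\bar u$ denote the reversal of $u$.

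**Lemma 5.** *Let $m\ge36\log B$. A balanced node costs at least $B^3$, $B^5$ or $B^6$ when the letters along the ladder read $u$, $u\bar u$ or $uv\bar vw\bar w\bar u$, respectively.*

*Proof.* Let $M\ge m$ be the number of distinct letter indices. If at least $M/6$ are cut, the cost is at least $B^6$. Assume that fewer are cut.

Every letter is seen by the same number of factors, and each color has at most half of the factors. Hence at most $M/2$ uncut letters belong to any one color. Any set of at least $2M/3$ letters therefore includes uncut letters of two different colors.

In the first two cases, the factors split into two or four stretches, each of which sees every letter. All these stretches contain the same two colors, so each has a cut bond in its interior. The third color lies in one of them and forces another cut. This gives three or five cut bonds.

In the last case, each rail splits into the stretches $uv$, $\bar vw$ and $\bar w\bar u$. Each sees $2M/3$ letters, and so has a cut bond in its interior. This gives six cut bonds. ∎

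*Proof of the lower bounds.* A *template* is a family of strings

$$z_0\,\phi_1(c_1)\,z_1\cdots\phi_T(c_T)\,z_T,\qquad c\in\{0,1\}^T,$$

where the $z_t$ are fixed and $\phi_t(0),\phi_t(1)$ are distinct strings of equal length. Its strings are distinct and have a common length $n$.

Build an automaton which follows one of two chains of states for each block $\phi_t$. Put the matrix $x^t(\cdot,c_t,\cdot)$ on the first transition of the block, and identity matrices on all other transitions. It has at most $2B(n+1)$ states. Build a second with the variables $y^t$.

Suppose a template string lies in the language exactly when $c$ has one of the forms in Lemma 5. Then Lemma 2 yields a polynomial of that ladder. Take $m=36\lceil\log D\rceil$. The templates below have $n=\Theta(m)$, which allows $B=\Omega(D/\log D)$. Lemmas 1 and 5 then give the theorem.

**Case $e=3$.** Let $Y$ be the nonterminal in Table 2, and let it derive $y_0\ne y_1$. Neither string is a prefix of the other, since each is a single bracketed group. Repeat $X\Rightarrow^+\beta X\beta'$ a total of $2m$ times within a complete derivation, and fix everything except the $2m$ copies of $Y$. Pair consecutive copies. If $z$ separates a pair, use the blocks $y_0zy_1$ and $y_1zy_0$. These are distinct and have equal length, and all $2^m$ choices lie in the language.

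**Cases $e=5,6$.** Fix one derived string for each nonterminal. A walk $\gamma$ from $X$ to $Y$ in the rule graph then gives a derivation $X\Rightarrow^*\lambda(\gamma)\,Y\,\rho(\gamma)$, in which nonterminals off the walk receive their fixed strings.

The string $\lambda(\gamma)$ determines $\gamma$. Its unmatched brackets name the rules, and the number of complete groups directly following each bracket names the occurrence used. Symmetrically, $\rho(\gamma)$ determines $\gamma$.

If $X$ is rich, some vertex in its component has two outgoing edges within the component. There are therefore two different walks $\pi,\pi'$ from $X$ which first return to $X$ at their ends. Neither is a prefix of the other, so $\gamma_0=\pi\pi'$ and $\gamma_1=\pi'\pi$ are distinct. The strings $\lambda(\gamma_0),\lambda(\gamma_1)$ are then distinct and of equal length, and the same holds for $\rho$.

For $e=5$, take a derivation tree and mark one rich node. For $e=6$, mark a rich node and two rich descendants with disjoint subtrees. At each marked node, insert $\lambda(\gamma_{u_1}\cdots\gamma_{u_m})$ before its substring and $\rho(\gamma_{u_1'}\cdots\gamma_{u_m'})$ after it, using separate bits for each node. This is a template.

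We claim that the result lies in the language exactly when $u=u'$ at every marked node. Equality clearly gives a derivation. Conversely, the two inserted strings have equally many unmatched brackets. The text between them is balanced when labels are ignored, so these brackets match each other. In a valid string, each matched pair names a single rule. Suppose that rule has $r$ nonterminals, and the left and right walks use occurrences $i$ and $i'$. The pair directly encloses $(i-1)+1+(r-i')$ groups, which must equal $r$. Thus $i=i'$, the walks coincide, and $u=u'$.

Since $\rho$ reverses the order of the blocks, the letters read $u\bar u$ or $uv\bar vw\bar w\bar u$, as required. For two kinds of parentheses, the last pattern arises directly by taking each block to be one opening or closing parenthesis. ∎

*Proof of the upper bounds.* For a string $s$, write $\mathcal A(s)$ for its matrix product. Let $\mathcal E_{X,\ell}$ be the sum of $\mathcal A(s)\otimes\mathcal A(s)$ over the length-$\ell$ strings derived from $X$. For the start symbol $S$,

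$$\mathcal Z_{G,n}=(\alpha\otimes\alpha)^T\,\mathcal E_{S,n}\,(\omega\otimes\omega).$$

A bracketed grammar is unambiguous. Thus $\mathcal E_{X,\ell}$ is a sum, over rules and divisions of the length, of products of terminal matrices and matrices $\mathcal E_{Y,\ell'}$ with $\ell'<\ell$.

**Case $e=6$.** This recursion uses $n^{O(1)}$ products of $D^2\times D^2$ matrices.

**Case $e=3$.** Call $X$ *poor* if no rich nonterminal, including $X$ itself, is reachable from it. Every component reachable from a poor $X$ is a single cycle or has no edge. There are therefore $n^{O(1)}$ walks of length at most $n$ from $X$.

The stack of a left-to-right parser is such a walk, together with a position in the current rule. The strings of length at most $n$ derived from $X$ are thus recognized by a deterministic automaton with $n^{O(1)}$ states. Applying $\mathcal A(c)\otimes\mathcal A(c)$ to a vector costs $O(D^3)$. A sweep over positions and states, in either direction, applies $\mathcal E_{X,\ell}$ to a row or column vector with $n^{O(1)}D^3$ gates. When $e=3$, the start symbol is poor and we are done.

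**Case $e=5$.** If $X$ is reachable from a rich nonterminal, each rule for $X$ has at most one occurrence which is not poor. Otherwise $e$ would be 6. Evaluate each product in the recursion by starting from the matrix of that occurrence, or from the identity if there is none. Multiply by the remaining factors one row or column at a time, as in the previous case. This computes $\mathcal E_{X,\ell}$ for all such $X$ and all $\ell\le n$ with $n^{O(1)}D^5$ gates.

If $S$ is rich, we are done. Otherwise, delete the rules for rich nonterminals, and treat each pair of a rich $X$ and a length $\ell$ as a terminal of length $\ell$ with matrix $\mathcal E_{X,\ell}$. The remaining nonterminals are now poor. One sweep finishes the computation, with each new terminal costing $O(D^4)$.

**Case $e=2$.** Every component is a single cycle or has no edge. In a rule which follows a cycle, every other nonterminal derives only one string. A derivation from $X$ is therefore determined by the number of steps around its cycle, the rule which leaves the component, and boundedly many derivations from later components. Induction over the components gives $n^{O(1)}$ strings of length at most $n$. Each squared amplitude costs $O(nD^2)$. ∎

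## References

Abboud, A., Backurs, A., and Vassilevska Williams, V. (2015). If the current clique algorithms are optimal, so is Valiant's parser. *FOCS*.

arXiv:2612.27091 (2026). Rectangular $k$-wise matrix multiplication, triangle listing, and unified fine-grained refutations.

Austrin, P., Kaski, P., and Kubjas, K. (2019). Tensor network complexity of multilinear maps. *ITCS*.

Balasubramanian, A. R., Chistikov, D., and Majumdar, R. (2025). Pushdown model checking above the cubic bottleneck. *LICS*.

Bhargav, C. S., Chen, S., Curticapean, R., and Dwivedi, P. (2025). Monotone bounded-depth complexity of homomorphism polynomials. *MFCS*.

Fan, A. Z., Koutris, P., and Zhao, H. (2024). Tight bounds of circuits for sum-product queries. *PODS*.

Ginsburg, S. and Harrison, M. A. (1967). Bracketed context-free languages. *Journal of Computer and System Sciences*, 1.

Jerrum, M. and Snir, M. (1982). Some exact complexity results for straight-line computations over semirings. *Journal of the ACM*, 29.

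Kociumaka, T. and Polak, A. (2023). Bellman–Ford is optimal for shortest hop-bounded paths. *ESA*.

Komarath, B., Pandey, A., and Rahul, C. S. (2022). Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP*.

Markov, I. L. and Shi, Y. (2008). Simulating quantum computation by contracting tensor networks. *SIAM Journal on Computing*, 38.

Miller, J., Rabusseau, G., and Terilla, J. (2021). Tensor networks for probabilistic sequence modeling. *AISTATS*. arXiv:2003.01039.

Potechin, A. and Shallit, J. (2020). Lengths of words accepted by nondeterministic finite automata. *Information Processing Letters*, 162.

Schnorr, C. P. (1976). A lower bound on the number of additions in monotone computations. *Theoretical Computer Science*, 2.

Strassen, V. (1969). Gaussian elimination is not optimal. *Numerische Mathematik*, 13.

Verstraete, F., Porras, D., and Cirac, J. I. (2004). Density matrix renormalization group and periodic boundary conditions: a quantum information perspective. *Physical Review Letters*, 93.
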